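# Higher-order correlation clustering on matroids and log-concave hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**
Higher-order correlation clustering asks for a partition of the nodes of a hypergraph that disagrees as little as possible with positive and negative labels on the hyperedges. The published guarantees for complete $r$-partite and complete $r$-uniform hypergraphs grow linearly with $r$. We show that this growth can be avoided, and that completeness can be replaced by a much weaker property. Call a weighted $r$-uniform hypergraph *log-concave* if the generating polynomial of its weights, with the labels ignored, is log-concave. The bases of any matroid form such a hypergraph. For every fixed $\epsilon>0$, we give a randomized $(\min\{r,\,2+4/(\sqrt r-1)\}+\epsilon)$-approximation algorithm for log-concave hypergraphs with arbitrary labels. The factor is at most $5+\epsilon$ and tends to $2+\epsilon$ as $r$ grows. The running time is polynomial even when $r$ is part of the input, and the algorithm needs only the positive hyperedges and an oracle for the generating polynomial. Under the unique games conjecture, the limit 2 is optimal already for complete $r$-partite hypergraphs.

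**Keywords** Correlation clustering · Coclustering · Matroid · Log-concave polynomial · LP-rounding algorithm

## 1 Introduction

### 1.1 Problem formulation

An instance of the hypergraph correlation clustering is a hypergraph $(V,E)$ whose hyperedges are divided into positive ones $E_+$ and negative ones $E_-$. Each hyperedge $e$ has a positive integer weight $w(e)$. In this paper, all hyperedges have the same size $r\ge2$, called the *rank*. A node set may appear both as a positive and as a negative hyperedge.

A *clustering* is a partition of $V$ into *clusters*. Its *cost* is the weight of the negative hyperedges that lie inside a cluster plus the weight of the positive hyperedges that do not. The minimum cost is denoted by $\mathrm{OPT}$.

The *generating polynomial* of the instance is
$$g(x)=\sum_{e\in E}w(e)\prod_{u\in e}x_u .$$
We call the hypergraph *log-concave* if $\ln g$ is concave on the positive orthant. This condition places no restriction on the labels. Anari et al. (2021) proved that it holds, with unit weights, whenever $E$ is the set of bases of a matroid. The following are examples.

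- Complete $r$-partite hypergraphs with unit weights arise from partition matroids. Following Fukunaga (2019), we call this the *coclustering setting*.
- Complete $r$-uniform hypergraphs arise from uniform matroids. Each $r$-set may divide a common total weight between the two labels.
- Complete, complete bipartite and complete multipartite graphs arise from matroids of rank 2.
- If the nodes are vectors $a_u\in\mathbb Z^r$ and each $r$-set is weighted by its squared determinant, then $g(x)=\det(\sum_u x_ua_ua_u^{\top})$, which is log-concave.

The input consists of $V$, the list $E_+$ with its weights, and an oracle that evaluates $g$ at rational points. Let $N$ be the length of this input plus the bit length of the total weight $w(E)$. If $E_-$ is also listed, the oracle is trivial. In the four examples, $g$ can be evaluated in polynomial time without listing $E_-$, which may be exponentially larger than $E_+$.

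### 1.2 Motivation

With arbitrary weights, a constant factor is unique-games hard even for graphs (Demaine et al. 2006; Chawla et al. 2006). Constant factors have therefore been sought for particular families of hypergraphs. Fukunaga (2019) obtained a factor of about $8r$ for the coclustering setting. For complete $r$-uniform hypergraphs, Gleich et al. (2018) obtained $4(r-1)$ and asked whether the dependence on $r$ can be removed. Li et al. (2020) improved their factor to $2r$.

These analyses charge a mistake on one hyperedge to other hyperedges obtained by exchanging nodes. For example, Fukunaga exchanges the pivoting node with another node of the same class. Exchange is the defining property of matroids, and both families consist of the bases of a matroid. This suggests that matroid structure is what makes the problem approximable.

We confirm this for all log-concave hypergraphs. We also remove the two prices that the earlier algorithms pay for higher order. Their factors grow with $r$, and their linear programs (LPs) have a variable for each of the possibly exponentially many hyperedges.

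### 1.3 Contributions

Define
$$\alpha_r=\min\Bigl\{r,\ 2+\frac{4}{\sqrt r-1}\Bigr\}.$$
Then $\alpha_r\le5$ for all $r\ge 2$, and $\alpha_r\to2$. For every fixed $\epsilon>0$, we give a randomized $(\alpha_r+\epsilon)$-approximation algorithm for log-concave hypergraphs (Theorem 1). Its running time is polynomial in $N$, with an exponent that depends on $\epsilon$ but not on $r$. The factor improves those quoted above for every $r$.

We also show that, for every $\epsilon>0$ and all sufficiently large fixed $r$, a factor of $2-\epsilon$ is unique-games hard in the coclustering setting (Theorem 2). Hence, under the unique games conjecture, the best achievable factor tends to exactly 2, both for coclustering and for the whole log-concave class. We do not claim that $\alpha_r$ is optimal for any fixed $r$.

The algorithm has two main ingredients. The first is a rounding procedure in which each cluster of a fractional solution chooses its own pivoting node. By log-concavity, clusters that share many hyperedges usually make the same choice, and this agreement improves as the rank grows.

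The second is a method for finding the fractional solution. Guessing a cluster from a sample of its hyperedges in the usual way needs a sample whose size grows with $r$. We instead start from one pivoting hyperedge, reveal the other nodes in random order, and maintain a short list of sets, one of which stays close to the unknown cluster.

### 1.4 Organization

Section 2 reviews related work. Section 3 gives notations, the consequences of log-concavity that we use, and an outline of the algorithm. Section 4 presents the rounding procedure, and Sect. 5 computes candidates for the clusters. Section 6 combines them into the approximation algorithm. Section 7 proves the hardness result, and Sect. 8 concludes.

## 2 Related work

### 2.1 Correlation clustering

Bansal et al. (2004) introduced correlation clustering. General graphs admit an $O(\log |V|)$-approximation (Charikar et al. 2005; Demaine et al. 2006), and Chawla et al. (2015) gave a 3-approximation for complete multipartite graphs. For complete graphs, Cao et al. (2024) introduced the *cluster LP*, which has a variable for each node set, and showed how to solve it approximately. It has led to the factor 1.387 (García-Soriano and Schohn 2026), and a recent preprint (arXiv:2612.40007) goes below $4/3$. We use the hypergraph version of this LP. We do not improve the factors for complete graphs.

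The hypergraph problem was proposed by Kim et al. (2011), and Li et al. (2017) studied it under the name of motif clustering. For arbitrary weights, Fukunaga (2019) gave an $O(k\log |V|)$-approximation, where $k$ is the largest size of a negative hyperedge.

Our rounding uses the correlated sampling of Kleinberg and Tardos (2002). It resolves conflicts by a threshold of $1/2$, as in edge-colored clustering (Amburg et al. 2020). Our hardness proof adapts the reduction of Veldt (2023) from vertex cover to that problem. Lemma 7 adapts the linearization of Arora et al. (1999) for dense instances. The alternation of extending and pruning a list in Sect. 5.4 follows the pattern of Goldreich and Levin (1989).

### 2.2 Log-concave polynomials

The theory of log-concave, or Lorentzian, polynomials was developed by Anari et al. (2021) and Brändén and Huh (2020). The inequalities in Lemma 1 are known or are immediate from known ones; see also Anari and Dereziński (2020), Anari et al. (2022) and Huh et al. (2022). We include their short proofs. The random process in Lemma 5 is in the spirit of the localization schemes of Chen and Eldan (2022). We are not aware of an earlier application of this theory to correlation clustering.

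## 3 Preliminaries

### 3.1 Notations

Let $n=|V|$. We write $x^\tau=\prod_{u\in\tau}x_u$ and $\partial_\tau=\prod_{u\in\tau}\partial/\partial x_u$. The indicator vector of $S\subseteq V$ is $\mathbf 1_S$. For a polynomial $P$, we abbreviate $P(\mathbf 1_S)$ to $P(S)$ and $\partial P/\partial x_u$ to $P_u$. Thus $g(S)$ is the weight of the hyperedges inside $S$, and $g_u(S)$ is the weight of those inside $S\cup\{u\}$ that contain $u$. Since $g$ is affine in each variable, its derivatives of constant order can be computed with the oracle.

Let $h(x)=\sum_{e\in E_+}w(e)x^e$ and $F=2h-g$. For $u\in W\subseteq V$, let $\mathrm{vol}_W(u)=h_u(W)/r$, and let $\mathrm{vol}_W(S)=\sum_{u\in S}\mathrm{vol}_W(u)$. Define
$$b(S)=\mathrm{vol}_V(S)-F(S)=\sum_{e\in E_-:\,e\subseteq S}w(e)+\sum_{e\in E_+:\,e\not\subseteq S}w(e)\frac{|e\cap S|}{r}. \tag{1}$$
The cost of a clustering $\mathcal C$ is
$$w(E_+)-\sum_{S\in\mathcal C}F(S)=\sum_{S\in\mathcal C}b(S). \tag{2}$$

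For $x\ge0$ with $g(x)>0$, let $q(x)=\nabla g(x)/g(x)$. Homogeneity gives $\langle q(x),x\rangle=r$. We write $q_S(R)=\sum_{u\in R}q_u(S)$. A *random hyperedge of $S$* is a hyperedge $e\subseteq S$ drawn with probability $w(e)/g(S)$. It contains a node $u\in S$ with probability $q_u(S)$.

"With high probability" means that the failure probability can be made smaller than any prescribed inverse polynomial in $N$.

### 3.2 Consequences of log-concavity

From now on, the hypergraph is log-concave.

**Lemma 1** *Let $x,y\ge0$, $g(x)>0$ and $q=q(x)$.*

*(a) $g(y)\le g(x)(\langle q,y\rangle/r)^r\le g(x)\exp\langle q,y-x\rangle$.*

*(b) The matrix $M(x)=qq^\top-\nabla^2g(x)/g(x)$ is positive semidefinite, and $g_{uv}(x)\le2g(x)q_uq_v$ for all $u,v$.*

*(c) If $x\le y$, then $g_v(y)/g(y)^2\le g_v(x)/g(x)^2$ for all $v$.*

*(d) $\partial_\tau g(x)\le3^{|\tau|}g(x)q^\tau$ for all $\tau\subseteq V$, and $w(e)\le g(x)q^e$ for all $e\in E$.*

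*Proof* Concavity of $\ln g$ and continuity give $t^rg(y)=g(ty)\le g(x)\exp(t\langle q,y\rangle-r)$ for $t>0$. Optimizing $t$ gives the first inequality of (a), and the second follows from $s\le\exp(s-1)$.

The matrix $M(x)$ is the Hessian of $-\ln g$, so it is positive semidefinite. Its diagonal entries are $q_u^2$. Hence $M_{uv}\ge-q_uq_v$, which proves (b). By (b), no partial derivative of $g_v/g^2$ is positive, which proves (c).

For (d), let $\delta>0$ and put $y_u=1/(q_u+\delta)$ for $u\in\tau$ and $y_u=0$ otherwise. By (a), $\partial_\tau g(x)\,y^\tau\le g(x+y)\le g(x)\exp(|\tau|)$. For $\tau=e$, (a) also gives $w(e)y^e\le g(y)\le g(x)$. Now let $\delta\to0$. □

For $A\subseteq B$ with $g(A)>0$, we obtain
$$1-\frac{g(A)}{g(B)}\le q_B(B\setminus A)\le\ln\frac{g(B)}{g(A)}\le q_A(B\setminus A)\le\frac{g(B)}{g(A)}-1. \tag{3}$$
The middle inequalities follow from Lemma 1(a), and the outer ones from counting hyperedges.

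Next, let $R\subseteq S$ and let $Z=|e\cap R|$ for a random hyperedge $e$ of $S$. Since $\mathbf 1_R^\top M(S)\mathbf 1_R\ge0$,
$$\mathbb E[Z(Z-1)]\le q_S(R)^2\qquad\text{and}\qquad\operatorname{Var}Z\le\mathbb E Z=q_S(R). \tag{4}$$

### 3.3 Overview of our algorithm

The LP of Fukunaga (2019) cannot give a factor independent of $r$. It has a distance for each pair of nodes. It charges a positive hyperedge its diameter, and charges nothing for a negative hyperedge if a fixed path through its nodes has length at least 1. Consider a coclustering instance with $r\ge3$ whose only two positive hyperedges share exactly one node. Then $\mathrm{OPT}=1$, whereas setting all distances to $1/(r-1)$ costs $2/(r-1)$.

We therefore use the cluster LP. A *fractional clustering* assigns a weight $z_B\ge0$ to each $B\subseteq V$ so that $\sum_{B\ni u}z_B\le1$ for every node $u$. It is represented by the list of its nonzero entries. With $y_e=\sum_{B\supseteq e}z_B$, its cost is
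$$\mathrm{cost}(z)=\sum_{e\in E_+}w(e)(1-y_e)+\sum_{e\in E_-}w(e)y_e=w(E_+)-\sum_Bz_BF(B). \tag{5}$$

**Algorithm 1** Correlation clustering of a log-concave hypergraph

*Input:* $V$, the weighted list $E_+$, an oracle for $g$, and $\epsilon>0$
*Output:* a clustering of $V$

1. With each positive hyperedge as a pivot, reveal the other nodes in random order and compute candidate sets (Lemmas 6 and 10).
2. Inside each candidate, compute polytopes on which $F$ is nearly affine (Lemma 7 and Sect. 6).
3. Solve an LP over these polytopes to obtain a fractional clustering (Lemma 11).
4. Round the fractional clustering and output the result (Lemma 4).

## 4 $\alpha_r$-approximate rounding of fractional clusterings

Let $z$ be a fractional clustering. We discard the sets $B$ with $g(B)=0$, which does not change the cost. For each set $B$ with $g(B)>0$, define a probability distribution on $B$ by $\pi_B(u)=q_u(B)/r$. This distribution changes slowly with $B$.

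**Lemma 2** *If $A\subseteq B$ and $g(A)>0$, then*
$$\|\pi_A-\pi_B\|_1\le\frac{1+\sqrt r}{r}\ln\frac{g(B)}{g(A)}.$$

*Proof* Let $s_v\in\{-1,1\}$ be the sign of $\pi_B(v)-\pi_A(v)$. For $t\in[0,1]$, put $x=\mathbf 1_A+t\mathbf 1_{B\setminus A}$, $q=q(x)$, $M=M(x)$ and $\phi_v=s_vx_v$. The function $D(t)=\langle q,\phi\rangle$ satisfies $D(1)-D(0)=r\|\pi_A-\pi_B\|_1$ and
$$D'(t)=\sum_{u\in B\setminus A}\bigl(s_uq_u-(M\phi)_u\bigr).$$

Draw $e$ with probability $w(e)x^e/g(x)$ and let $Z=\sum_{v\in e}s_v$. Then $\phi^\top M\phi=(\mathbb EZ)^2-(\mathbb EZ^2-r)\le r$. The Cauchy–Schwarz inequality for $M$ gives $|(M\phi)_u|\le\sqrt{M_{uu}\,r}=q_u\sqrt r$. Hence $D'(t)\le(1+\sqrt r)\frac{d}{dt}\ln g(x)$, and integration proves the lemma. □

Each set $B$ now chooses a *pivoting node* $p(B)\in B$. We draw one sequence of independent uniform pairs $(u,t)\in V\times[0,1]$, and let $p(B)$ be the node of the first pair with $t<\pi_B(u)$. Two sets use the same pair with probability $\sum_u\min\{\pi_B(u),\pi_{B'}(u)\}/\sum_u\max\{\pi_B(u),\pi_{B'}(u)\}$. Thus
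$$\Pr[p(B)\ne p(B')]\le\|\pi_B-\pi_{B'}\|_1. \tag{6}$$

For a node $\ell$ and $\tau\subseteq V$, let $a_\ell(\tau)$ be the sum of $z_B$ over the sets $B\supseteq\tau$ with $p(B)=\ell$. Then $y_e=\sum_\ell a_\ell(e)$. The quantity
$$\Delta_e=y_e^2-\sum_\ell a_\ell(e)^2$$
measures how much of $y_e$ is split among different pivoting nodes.

**Lemma 3** $\displaystyle\sum_{e\in E}w(e)\,\mathbb E\Delta_e\le\frac{2}{\sqrt r-1}\,\mathrm{cost}(z)$.

*Proof* The left-hand side equals $\sum_{B,B'}z_Bz_{B'}\,g(B\cap B')\Pr[p(B)\ne p(B')]$. Apply (6), the triangle inequality through $\pi_{B\cap B'}$, and Lemma 2. By symmetry, the sum is at most
$$\frac{2(1+\sqrt r)}{r}\sum_Bz_B\,g(B)\sum_{B'}z_{B'}\,\rho_{BB'}\ln\frac1{\rho_{BB'}},\qquad\text{where }\rho_{BB'}=\frac{g(B\cap B')}{g(B)}. \tag{7}$$
Terms with $\rho_{BB'}=0$ are zero.

Lemma 1(a) gives $\rho_{BB'}^{1/r}\le\pi_B(B\cap B')$. Since each node is covered at most once, $\sum_{B'}z_{B'}\rho_{BB'}^{1/r}\le1$. Applying $\ln t\le t-1$ to $t=\rho^{1/r-1}$ gives $\rho\ln(1/\rho)\le\frac r{r-1}(\rho^{1/r}-\rho)$. Hence the inner sum of (7) is at most
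$$\frac r{r-1}\Bigl(1-\sum_{B'}z_{B'}\rho_{BB'}\Bigr)=\frac{r}{(r-1)\,g(B)}\sum_{e\subseteq B}w(e)(1-y_e).$$
So (7) is at most $\frac2{\sqrt r-1}\sum_ew(e)y_e(1-y_e)$. By (5), the last sum is at most $\mathrm{cost}(z)$. □

**Lemma 4** *A fractional clustering $z$ can be rounded in expected polynomial time to a clustering of expected cost at most $\alpha_r\,\mathrm{cost}(z)$.*

*Proof* For each node $\ell$, let $T_\ell=\{u:a_\ell(\{u\})>1/2\}$. These sets are disjoint. All sets $B$ with $p(B)=\ell$ contain $\ell$, so their total weight is at most 1. Let $B_\ell$ be such a set $B$ with probability $z_B$, and the empty set with the remaining probability. Output the nonempty sets $B_\ell\cap T_\ell$, and make all other nodes singletons.

Fix the pivoting nodes. A negative hyperedge $e$ lies inside a cluster with probability at most $y_e$. We claim that a positive hyperedge $e$ is cut with probability at most $2(1-y_e)+2\Delta_e$. Let $\ell$ maximize $a=a_\ell(e)$.

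- If $a>1/2$, then $e\subseteq T_\ell$, so $e$ is cut with probability $1-a$. The claim follows from $\Delta_e\ge2a(y_e-a)\ge y_e-a$.
- If $a\le1/2<y_e$, convexity gives $\sum_{\ell'} a_{\ell'}(e)^2\le1/4+(y_e-1/2)^2$. Hence $\Delta_e\ge y_e-1/2$, and the claimed bound is at least 1.
- If $y_e\le1/2$, the claimed bound is again at least 1.

By Lemma 3, the expected cost is at most $(2+4/(\sqrt r-1))\,\mathrm{cost}(z)$.

For the factor $r$, we use the procedure that Cao et al. (2024) apply to graphs. Add weight to singletons until each node is covered exactly once. Repeatedly draw $B$ with probability proportional to $z_B$, and make its unclustered nodes a cluster. A hyperedge $e$ is uncut with probability $y_e/t_e$, where $t_e$ is the weight of the sets meeting $e$. We have $1\le t_e\le y_e+r(1-y_e)$. So $e$ is uncut with probability at most $y_e$, and cut with probability at most $r(1-y_e)$. □

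## 5 Polynomial-size lists of candidate clusters

In this section, $S$ is a fixed set that the algorithm does not know. Later it will be a cluster of an optimal solution. We compute a list containing a set $H$ that nearly includes $S$ and for which $g(H)$ is not much larger than $g(S)$. No constant in this section depends on $r$.

### 5.1 Revealing the nodes in random order

Choose a pivoting hyperedge $f$ and a uniformly random order of $V\setminus f$. For $r\le j\le n$, let $W_j$ consist of $f$ and the first $j-r$ other nodes, and put $S_j=S\cap W_j$. The next lemma lets us transfer bounds on $S$ to all the sets $S_j$ simultaneously.

**Lemma 5** *Let $g(S)>0$ and let $f$ be a random hyperedge of $S$. For $\varphi:E\to\mathbb R_{\ge0}$, put $\Phi(W)=\sum_{e\subseteq W}\varphi(e)$. Then, for every $t>0$,*
$$\Pr\bigl[\Phi(W_j)>t\,g(S_j)\text{ for some }j\bigr]\le\frac{\Phi(V)}{t\,g(S)}.$$

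*Proof* A given chain $W_n\supset\dots\supset W_j$ occurs with probability $\frac{g(S_j)}{g(S)}\cdot\frac{(j-r)!}{(n-r)!}$. Conditioned on this chain, $W_{j-1}=W_j\setminus\{u\}$ therefore holds with probability $g(S_j\setminus\{u\})/((j-r)g(S_j))$. The conditional expectation of $\Phi(W_{j-1})/g(S_{j-1})$ is thus at most
$$\sum_{u\in W_j}\frac{\Phi(W_j\setminus\{u\})}{(j-r)\,g(S_j)}=\frac{\Phi(W_j)}{g(S_j)}.$$
So these ratios form a nonnegative supermartingale as $j$ decreases, and the maximal inequality applies. □

An event of constant probability in this experiment has at least that probability for some fixed $f$. The events that we use imply $h(f)>0$. Hence, if we try each positive hyperedge as a pivot with $O(\log N)$ random orders, the event holds in some run with high probability.

### 5.2 Nearly perfect clusters

When $b(S)$ is small, repeated majority voting recovers $S$ with an error proportional to $b(S)$.

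**Lemma 6** *There is a randomized polynomial-time algorithm that lists subsets of $V$ with the following property. Suppose that $g(S)>0$, $b(S)\le g(S)/720$, and $h_v(S)>g_v(S)/2$ for all $v\in S$. Then, with high probability, the list contains a set $H\supseteq S$ with $g(H)\le g(S)\exp(12\,b(S)/g(S))$.*

*Proof* Let $d_v(X)=h_v(X)/g_v(X)$, with $0/0=0$. In each run, the algorithm sets $H_r=f$ and
$$H_{j+1}=\{v\in W_{j+1}:d_v(H_j)\ge1/2\}.$$
It adds $H=\{v:d_v(H_n)\ge1/3\}$ to the list.

Restrict the two sums in (1) to the hyperedges inside $W_j$, and denote the results by $\beta_j^-g(S_j)$ and $\beta_j^+g(S_j)$. By Lemma 5, with probability at least $1/2$ we have $\beta_j^-+\beta_j^+\le1/360$ for all $j$. Consider such a run.

*Few nodes are ambiguous.* Let $A_j=R\cup R'$, where
$$R=\{v\in S_j:d_v(S_j)<2/3\},\qquad R'=\{v\in W_j\setminus S_j:d_v(S_j)\ge1/3\}.$$
A positive hyperedge with exactly one node outside $S$ contributes at least half its weight to (1). Hence $q_{S_j}(R')\le6\beta_j^+$.

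Let $\rho=q_{S_j}(R)$, and let $Z=|e\cap R|$ for a random hyperedge $e$ of $S_j$. By the Cauchy–Schwarz inequality and (4),
$$\rho/3\le\mathbb E[Z\cdot\mathbf 1(e\in E_-)]\le\rho\beta_j^-+\sqrt{\rho\beta_j^-}.$$
Thus $\rho\le\beta_j^-/(1/3-\beta_j^-)^2\le10\beta_j^-$. Altogether, $q_{S_j}(A_j)\le1/36$.

*The votes are stable.* Suppose that
$$q_{S_j}(S_j\triangle H_j)\le1/12. \tag{8}$$
Put $I=S_j\cap H_j$ and $U=S_j\cup H_j$. By (3), $g(I)\ge\frac{11}{12}g(U)$. Lemma 1(c) then gives $g_v(I)\ge\frac56g_v(U)$ for every $v\in V$.

If $g_v(U)>0$, draw a hyperedge containing $v$ in proportion to its weight, once inside $S_j\cup\{v\}$ and once inside $H_j\cup\{v\}$. The two distributions share a mass of at least $5/6$. Therefore
$$|d_v(S_j)-d_v(H_j)|\le1/6. \tag{9}$$
If $g_v(U)=0$, both terms vanish.

*Induction.* Inequality (8) holds for $j=r$. Assume it for $j$, and let $u$ be the next node. By (9) and $d_u(S_{j+1})=d_u(S_j)$, we have $S_{j+1}\triangle H_{j+1}\subseteq A_j\cup A_{j+1}$. By Lemma 1(b),
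$$q_v(S_j\cup\{u\})\le q_v(S_j)\,\frac{1+2q_u(S_j)}{1+q_u(S_j)}\le2q_v(S_j)$$
for all $v$. So $q_{S_{j+1}}(A_j\cup A_{j+1})\le2/36+1/36$, which is (8) for $j+1$.

Finally, (9) for $j=n$ shows that $H\supseteq S$ and that $d_v(S)\ge1/6$ for all $v\in H$. Hence $q_S(H\setminus S)\le12\,b(S)/g(S)$, and (3) completes the proof. □

### 5.3 Linearization inside a candidate

The next lemma reduces optimization over the large subsets of a candidate to linear programming. A *cell* is a polytope in $[0,1]^V$ described by a linear system of polynomial size, possibly with auxiliary variables.

**Lemma 7** *Fix $\epsilon\in(0,1/3]$. Suppose that we are given a set $H$ with $h(H)\ge\epsilon g(H)>0$, and that we can evaluate a polynomial $P(x)=\sum_{e\in E}\sigma(e)x^e$ with $|\sigma(e)|\le w(e)$. In randomized polynomial time we can list cells in $[0,1]^H$, on each of which $P$ varies by at most $\epsilon g(H)$. If $S\subseteq H$ and $g(S)\ge\epsilon g(H)$, then with high probability one of the cells contains $\mathbf 1_S$.*

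*Proof* Let $q=q(H)$, $\Lambda=\ln(1/\epsilon)$ and $R=H\setminus S$. By (3), $q_H(R)\le\Lambda$. Hidden constants depend only on $\epsilon$.

*Light nodes.* Let $J=\{u\in H:q_u\le1/2\}$ and $m=q_H(J)$. Lemma 1(d) gives $w(e)2^{|e\cap J|}\le g(H)$ for all $e\subseteq H$. Lemma 1(a), applied to $\mathbf 1_H-\frac12\mathbf 1_J$, gives
$$\sum_{e\subseteq H}w(e)2^{-|e\cap J|}\le g(H)\exp(-m/2).$$
By the Cauchy–Schwarz inequality, $h(H)^2\le|E_+|\,g(H)^2\exp(-m/2)$. Hence $m=O(\log N)$, however large $r$ is.

At most $2\Lambda$ nodes of $R$ lie outside $J$. We enumerate the possibilities for them, and let $H'$ be $H$ without these nodes. We consider the points $x=\mathbf 1_{H'}-y$ with $y\in[0,1]^J$ and $\langle q,y\rangle\le\Lambda$. Put $\phi_u=q_uy_u$.

*The cells.* Taylor expansion gives
$$P(x)=g(H)\sum_{j\ge0}\frac{(-1)^j}{j!}K_j(\phi,\dots,\phi).$$
Here $K_j$ is the multilinear form with coefficients $\partial_{u_1}\cdots\partial_{u_j}P(H')/(g(H)q_{u_1}\cdots q_{u_j})$, where $0/0=0$. By Lemma 1(d), these coefficients have absolute value at most $3^j$. So there is a constant $d$ such that the terms with $j>d$ contribute at most $\epsilon g(H)/4$ in absolute value.

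Let $\delta=\epsilon/(24\Lambda^d)$. Given vectors $\psi_1,\dots,\psi_d\in\mathbb R_{\ge0}^J$ of $\ell_1$-norm at most $\Lambda$, define a cell by requiring, for all $1\le i\le j\le d$,
$$\sum_{u_1,\dots,u_{i-1}\in J}q_{u_1}\cdots q_{u_{i-1}}\Bigl(\bigl|K_j(\mathbf 1_{u_1},\dots,\mathbf 1_{u_{i-1}},\phi-\psi_i,\psi_{i+1},\dots,\psi_j)\bigr|-\delta\Bigr)_+\le\delta, \tag{10}$$
where $(t)_+=\max\{t,0\}$. These constraints can be written linearly with $O(n^d)$ auxiliary variables.

Since $0\le\phi\le q$ and $\|\phi\|_1\le\Lambda$, constraint (10) implies
$$|K_j(\phi,\dots,\phi,\phi-\psi_i,\psi_{i+1},\dots,\psi_j)|\le2\delta\Lambda^d.$$
Summing over $i$ gives $|K_j(\phi,\dots,\phi)-K_j(\psi_1,\dots,\psi_j)|\le2j\delta\Lambda^d$. Thus, throughout the cell, $P$ is within $(6\delta\Lambda^d+\epsilon/4)g(H)=\epsilon g(H)/2$ of a constant.

*Finding a cell that contains $\mathbf 1_S$.* Let $\phi$ be the vector corresponding to $x=\mathbf 1_S$, and let $\rho=\|\phi\|_1$. Let $\tilde\rho$ be $\rho$ rounded down to a multiple of $\delta'=\delta/(2(3\Lambda)^d)$. We enumerate $\tilde\rho$. If $\tilde\rho=0$, then $\psi_1=\dots=\psi_d=0$ satisfies (10).

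Otherwise, let each $\psi_i$ be $\tilde\rho$ times the empirical distribution of $k$ fresh independent samples from $\phi/\rho$. Consider one value of $K_j$ in (10), with $\psi_{i+1},\dots,\psi_j$ fixed. It is bounded by a constant. The rounding of $\rho$ contributes at most $\delta/2$ to it. By Hoeffding's inequality, the sampling error exceeds $\delta/2$ with probability at most $2\exp(-\Omega(k))$. The expected left-hand side of (10) is therefore $O((1+m)^d)\exp(-\Omega(k))$. For a suitable $k=O(\log(m+2))$, all constraints hold with probability at least $1/2$.

The algorithm does not know $\phi$. It draws the $dk$ samples from $J$ with probabilities $q_u/m$ instead. They all fall in $R$ with probability at least $(\delta'/m)^{dk}$, and conditioned on this they have the required distribution. This probability is at least $\exp(-O(\log^2(m+2)))\ge N^{-O(1)}$. Hence polynomially many repetitions suffice. □

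### 5.4 General clusters

If $b(S)$ is comparable to $g(S)$, voting no longer identifies $S$, so we maintain a list. For $L\ge1$, we say that $S\subseteq W$ is *$L$-good in $W$* if
$$g(S)>0,\qquad h(S)\ge g(S)/4,\qquad\mathrm{vol}_W(S)\le L\,g(S).$$
We say that $T$ is *$\theta$-close* to $S$ if $g(S\cap T)\ge\theta\max\{g(S),g(T)\}$. In the next two lemmas, $W$ is given and $\mathrm{vol}$ means $\mathrm{vol}_W$. The first lemma extends a close set to one that contains almost all of the positive weight of $S$.

**Lemma 8** *Fix $L\ge1$ and $\theta,\epsilon\in(0,1)$. There are a constant $C$ and a polynomial-time algorithm that, given $T\subseteq W$, lists subsets of $W$ with the following property. If $S$ is $L$-good in $W$ and $T$ is $\theta$-close to $S$, then some listed set $H$ satisfies*
$$h(S\cap H)\ge h(S)-\epsilon g(S)\qquad\text{and}\qquad g(H)\le C\,g(S). \tag{11}$$

*Proof* Let $\gamma=g(S)$. Hidden constants depend only on $L$, $\theta$ and $\epsilon$.

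We first discard the nodes of $T$ that have too many positive hyperedges. Let
$$A=\{u\in T:\mathrm{vol}(u)\le(2L/\theta)\,g_u(T)\}.$$
The sum of $g_u(T)$ over $(S\cap T)\setminus A$ is at most $\theta\gamma/2$, so $g(A\cap S)\ge\theta\gamma/2$. By (3), $\mathrm{vol}(A\setminus S)\le(2L/\theta)\,g(T)\ln(1/\theta)=O(\gamma)$.

Put $U=A\cup S$, $I=A\cap S$ and $R=S\setminus A$. Then $\mathrm{vol}(U)=O(\gamma)$. By (3), $q_I(U\setminus I)\le(g(A)+g(S))/g(I)=O(1)$. Using (3) again, we obtain $g(U)=O(\gamma)$, $q_A(R)=O(1)$ and $q_U(R)=O(1)$. Treating the nodes of $R$ and of $W\setminus U$ separately gives
$$\sum_{v\in W\setminus A}h_v(U)\le g(U)\,q_U(R)+2\,\mathrm{vol}(U)=O(\gamma). \tag{12}$$

Let $q=q(A)$. Draw $\tau\subseteq R$ with probability $3^{|\tau|}q^\tau/Q$, where $Q=\prod_{u\in R}(1+3q_u)$. Then $1\le Q=O(1)$ and $\mathbb E|\tau|=O(1)$. For $v\in W\setminus A$, define
$$Y_v(\tau)=\frac{\partial_\tau h_v(A)}{3^{|\tau|}q^\tau}.$$
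Lemma 1(d) gives $0\le Y_v\le3g_v(A)$. Taylor expansion gives $\mathbb EY_v=h_v(U)/Q$, since the terms with $q^\tau=0$ vanish by the same lemma.

For a constant $c>0$, let $X(\tau)=\{v\in W\setminus A:Y_v(\tau)>c\,g_v(A)\}$. Call $v\in R$ *important* if $h_v(U)>2cQ\,g_v(A)$. The sum of $h_v(U)$ over the other nodes of $R$ is at most $2cQ\,g(A)q_A(R)$. We fix $c$, depending only on $L,\theta,\epsilon$, so that this is at most $\epsilon\gamma/2$. An important node belongs to $X(\tau)$ with probability at least $c/3$. Moreover, by (12),
$$\mathbb E\,q_A(X(\tau))\le\frac{1}{c\,g(A)}\sum_{v\in W\setminus A}\mathbb EY_v=O(1).$$

Take independent copies $\tau_1,\dots,\tau_s$ and let $H=A\cup X(\tau_1)\cup\dots\cup X(\tau_s)$. By (12), a large enough constant $s$ makes the expected sum of $h_v(U)$ over the important nodes outside $H$ at most $\epsilon\gamma/8$. By Markov's inequality, there is an outcome in which this sum is at most $\epsilon\gamma/2$, $q_A(H\setminus A)=O(1)$, and $\sum_i|\tau_i|=O(1)$.

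For this outcome, $h(S)-h(S\cap H)\le\sum_{v\in R\setminus H}h_v(U)\le\epsilon\gamma$, and (3) gives $g(H)=O(\gamma)$. The set $H$ is determined by $T$ and $\tau_1,\dots,\tau_s$. The algorithm enumerates all $n^{O(1)}$ choices of these sets. □

The second lemma prunes a list to a fixed size. It is essential that $\theta$ does not depend on $C$, because this prevents errors from accumulating when the two lemmas alternate.

**Lemma 9** *For every $L\ge1$ there is $\theta\in(0,1)$ such that the following holds for every fixed $C\ge1$. Given a list $\mathcal H$ of subsets of $W$, a randomized algorithm computes a list $\mathcal T$ of at most $N^2$ subsets of $W$, in time polynomial in $N$ and $|\mathcal H|$. Suppose that $S$ is $L$-good in $W$, and that some $H\in\mathcal H$ satisfies $h(S\cap H)\ge g(S)/8$ and $g(H)\le Cg(S)$. Then, with high probability, some $T\in\mathcal T$ is $\theta$-close to $S$.*

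*Proof* We run the following procedure separately for each of the at most $N$ values $\gamma\in\{1,2,4,\dots\}$ with $\gamma\le w(E)$. Statements about $S$ refer to the run with $\gamma\le g(S)<2\gamma$.

Initially, all positive hyperedges inside $W$ are *unclaimed*. Let $\nu$ be the generating polynomial of the currently unclaimed hyperedges, and let $P=\nu-g/32$. Call $T$ *acceptable* if
$$P(T)-\frac{\mathrm{vol}(T)^2}{2^{10}L^2\gamma}\ge\frac{\gamma}{128}. \tag{13}$$
Since $\nu(T)\le\mathrm{vol}(T)$, an acceptable set satisfies
$$\nu(T)\ge\gamma/128,\qquad\mathrm{vol}(T)\le2^{10}L^2\gamma,\qquad g(T)\le2^{15}L^2\gamma. \tag{14}$$
The procedure repeatedly searches for an acceptable set, adds it to $\mathcal T$, and lets it claim some hyperedges. It stops when a search fails.

*Searching.* Apply Lemma 7, with $P$ and accuracy $1/(128C)$, to each member of $\mathcal H$ that meets its hypothesis. In each cell, look for a point $x$ with
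$$\sum_u\mathrm{vol}(u)x_u\le2L\gamma\qquad\text{and}\qquad\sum_u\mathrm{vol}(u)^2x_u\le(2L\gamma)^2.$$
If $T$ contains each $u$ independently with probability $x_u$, then the left-hand side of (13) has expectation at least $P(x)-\gamma/128$. The method of conditional expectations finds a set attaining this value.

Suppose that $\nu(S\cap H)\ge g(S)/16$, so that $P(S\cap H)\ge\gamma/32$. With high probability, some cell contains $\mathbf 1_{S\cap H}$. This point satisfies the two constraints, and $P\ge\gamma/64$ on the whole cell. So the search succeeds.

*Claiming.* Let $\kappa=2^{-19}L^{-2}$. Start with $O_T=T$, and let $E_T$ be the set of unclaimed hyperedges inside $T$. While some $u\in O_T$ has weighted degree at most $\kappa r\,\mathrm{vol}(u)$ in $E_T$, remove $u$ from $O_T$. After each removal, delete from $E_T$ every hyperedge with at most $r/2$ nodes in $O_T$. At the end, $T$ claims $E_T$.

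Each deleted hyperedge was counted in the degrees of at least $r/2$ removed nodes. So the deleted weight is at most $2\kappa\,\mathrm{vol}(T)\le\gamma/256$, and $E_T\ne\emptyset$ by (14). Hence each run adds at most $|E_+|$ sets, and $|\mathcal T|\le N^2$.

Within a run, the sets $E_T$ are disjoint, and $r\,\mathrm{vol}(u)$ is the whole positive degree of $u$ in $W$. Therefore each node belongs to at most $1/\kappa$ of the sets $O_T$.

*One set claims much of $S$.* Let $c_T\,g(S)$ be the weight of the hyperedges of $E_T$ that lie inside $S$. When the run stops, $\nu(S\cap H)<g(S)/16$ with high probability. Hence $\sum_Tc_T\ge1/16$.

A hyperedge of $E_T$ has $Z>r/2$ nodes in $O_T$. Then $Z\ge2$ and $Z(Z-1)\ge r^2/8$. By (4), $c_T\le8\,q_S(S\cap O_T)^2/r^2$. Summing the square roots gives $\sum_T\sqrt{c_T}\le\sqrt8/\kappa$. Consequently, some $T$ has $c_T\ge2^{-11}\kappa^2$. By (14), this $T$ is $\theta$-close to $S$ with $\theta=2^{-26}\kappa^2L^{-2}$. □

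**Lemma 10** *Fix $L_0\ge1$ and $\epsilon\in(0,1)$. There are a constant $C\ge1$ and a randomized polynomial-time algorithm that lists subsets of $V$ with the following property. If $h(S)\ge g(S)/2>0$ and $\mathrm{vol}_V(S)\le L_0\,g(S)$, then with high probability some listed set $H$ satisfies (11).*

*Proof* Let $L=6L_0$. We apply Lemma 5 twice. First, with probability at most $2/3$, the negative weight inside some $S_j$ exceeds $\frac34g(S_j)$. Second, take $\varphi(e)=w(e)|e\cap S|/r$ on $E_+$ and $\varphi=0$ on $E_-$. With probability at most $1/6$, some $j$ has $\mathrm{vol}_{W_j}(S_j)>Lg(S_j)$. So, with probability at least $1/6$, every $S_j$ is $L$-good in $W_j$. Consider such a run.

Take $\theta$ from Lemma 9. We compute lists $\mathcal T_j$ of at most $N^2$ subsets of $W_j$, each containing a set $\theta$-close to $S_j$. We start with $\mathcal T_r=\{f\}$.

Let $T\in\mathcal T_j$ be $\theta$-close to $S_j$, and let $u$ be the next node. If $u\notin S$, then $T$ is $\theta$-close to $S_{j+1}$. If $u\in S$, Lemma 1(c) gives
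$$g_u(S_j\cap T)\ge\theta^2\max\{g_u(S_j),g_u(T)\}.$$
Since $g(X\cup\{u\})=g(X)+g_u(X)$ for $X\subseteq W_j$, the set $T\cup\{u\}$ is then $\theta^2$-close to $S_{j+1}$.

Apply Lemma 8 in $W_{j+1}$, with parameters $(L,\theta^2,1/8)$, to $T$ and $T\cup\{u\}$ for all $T\in\mathcal T_j$. The union of the resulting lists satisfies the hypothesis of Lemma 9 for $S_{j+1}$. That lemma yields $\mathcal T_{j+1}$. All steps use the same constants, so the total time is polynomial.

Finally, apply Lemma 8 with parameters $(L,\theta,\epsilon)$ to the members of $\mathcal T_n$. □

## 6 $(\alpha_r+\epsilon)$-approximation for log-concave hypergraphs

We now assemble the candidates into an LP of polynomial size.

**Lemma 11** *For every fixed $\epsilon\in(0,1/720]$, a randomized polynomial-time algorithm computes a fractional clustering $z$ such that $\mathrm{cost}(z)\le(1+300\epsilon)\mathrm{OPT}$ with high probability.*

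*Proof* Fix an optimal clustering $\mathcal C^*$ with as many clusters as possible, and let $S$ be a cluster that is not a singleton. Splitting off a node $v\in S$ increases the cost, so $h_v(S)>g_v(S)/2$. Summing over $v$ gives $h(S)>g(S)/2>0$. Put $\beta=b(S)/g(S)$.

If $\beta>1/\epsilon$, then $F(S)\le g(S)\le\epsilon b(S)$, and we ignore $S$. For the other clusters, we construct cells $\mathcal P$, each with an affine function $\lambda_{\mathcal P}$ that is at most $F$ on $\mathcal P$. With high probability, each such cluster $S$ will have a subset $S'$ and a cell $\mathcal P\ni\mathbf 1_{S'}$ with
$$\lambda_{\mathcal P}(\mathbf 1_{S'})\ge F(S)-300\epsilon\,b(S). \tag{15}$$

*Clusters with $\beta<\epsilon$.* For each set $H$ listed by Lemma 6 with $g(H)>0$, let $q=q(H)$ and take the cell
$$\mathcal P=\{\mathbf 1_H-y:\ y\in[0,1]^H,\ \langle q,y\rangle\le12\epsilon\}.$$
On $[0,1]^H$ we have $|F_{uv}|\le g_{uv}(H)\le2g(H)q_uq_v$. Hence $F(\mathbf 1_H-y)$ differs from $F(H)-\langle\nabla F(H),y\rangle$ by at most $g(H)\langle q,y\rangle^2$. We may therefore take
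$$\lambda_{\mathcal P}(\mathbf 1_H-y)=F(H)-\langle\nabla F(H),y\rangle-12\epsilon\,g(H)\langle q,y\rangle.$$

For the set $H\supseteq S$ given by Lemma 6, (3) yields $q_H(H\setminus S)\le12\beta$. So $\mathbf 1_S\in\mathcal P$ and $\lambda_{\mathcal P}(\mathbf 1_S)\ge F(S)-288\epsilon\beta g(H)$. Since $g(H)\le g(S)\exp(1/60)$, (15) holds with $S'=S$.

*Clusters with $\epsilon\le\beta\le1/\epsilon$.* Here $\mathrm{vol}_V(S)\le(1+1/\epsilon)g(S)$ by (1). Apply Lemma 10 with $L_0=1+1/\epsilon$ and accuracy $\epsilon^2$, and let $C$ be its constant. Apply Lemma 7, with $P=F$ and accuracy $\epsilon^2/C$, to each listed set $H$ that meets its hypothesis. For each nonempty cell $\mathcal P$, choose $x_0\in\mathcal P$ and let $\lambda_{\mathcal P}$ be the constant $F(x_0)-\epsilon^2g(H)/C$.

Take the set $H$ given by Lemma 10 and put $S'=S\cap H$. Since $h(S')\ge g(S)/4\ge g(H)/(4C)$, the hypotheses of Lemma 7 hold for $H$ and $S'$. For a cell $\mathcal P$ containing $\mathbf 1_{S'}$,
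$$\lambda_{\mathcal P}\ge F(S')-2\epsilon^2g(S)\ge F(S)-3\epsilon^2g(S)\ge F(S)-3\epsilon b(S).$$

*The LP.* We solve
$$\begin{aligned}\text{maximize}\quad&\sum_{\mathcal P}t_{\mathcal P}\,\lambda_{\mathcal P}(x_{\mathcal P})\\ \text{subject to}\quad&\sum_{\mathcal P}t_{\mathcal P}\,x_{\mathcal P}\le\mathbf 1_V,\\&x_{\mathcal P}\in\mathcal P,\quad0\le t_{\mathcal P}\le n\quad\text{for every cell }\mathcal P.\end{aligned} \tag{16}$$
This is an LP in the variables $t_{\mathcal P}$ and $t_{\mathcal P}x_{\mathcal P}$. The sets $S'$ are disjoint, so they give a feasible solution: let $t_{\mathcal P}$ count the sets assigned to $\mathcal P$, and let $x_{\mathcal P}$ be the average of their indicator vectors. By (2) and (15), the optimal value is at least $\sum_{S\in\mathcal C^*}F(S)-300\epsilon\,\mathrm{OPT}$.

It remains to replace each point $x_{\mathcal P}$ by a distribution over sets. Start with the distribution concentrated on $x_{\mathcal P}$, and process the coordinates in turn. Split each support point into two points whose current coordinate is 0 and 1, preserving the mean. This also preserves the expectation of $F$, because $F$ is affine in each variable. Then reduce the support to at most $n+2$ points by taking a basic solution of the equations that fix the total probability, the mean and the expectation of $F$.

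The result is a distribution over sets with mean $x_{\mathcal P}$, under which $F$ has expectation $F(x_{\mathcal P})\ge\lambda_{\mathcal P}(x_{\mathcal P})$. Adding these distributions with weights $t_{\mathcal P}$ gives a fractional clustering. By (2) and (5), it has the required cost. □

**Theorem 1** *For every fixed $\epsilon>0$, there is a randomized algorithm with the following property. Given the weighted positive hyperedges of a log-concave hypergraph of rank $r\ge2$ and an oracle for its generating polynomial, it outputs with high probability a clustering of cost at most*
$$\Bigl(\min\Bigl\{r,\ 2+\frac4{\sqrt r-1}\Bigr\}+\epsilon\Bigr)\mathrm{OPT}.$$
*Its running time is bounded by a polynomial in $N$ that depends only on $\epsilon$.*

*Proof* Apply Lemma 11 with a parameter $\epsilon'$. Round the result independently $O(\log N/\epsilon')$ times by Lemma 4, and output the best clustering. By Markov's inequality, its cost is at most $(1+\epsilon')(1+300\epsilon')\alpha_r\mathrm{OPT}$ with high probability. Since $\alpha_r\le5$, we can choose $\epsilon'$ depending only on $\epsilon$. Stopping the sampling in Lemma 4 after polynomially many steps changes the failure probability negligibly. □

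## 7 Hardness for the coclustering setting

We use the following result of Austrin et al. (2011): it is unique-games hard to approximate the minimum vertex cover in graphs of maximum degree $d$ within a factor of $2-(2+o_d(1))\log\log d/\log d$.

**Theorem 2** *For every $\epsilon>0$ there is $r_0$ such that, for every fixed $r\ge r_0$, it is unique-games hard to approximate the coclustering setting of rank $r$ within a factor of $2-\epsilon$. This holds even if all hyperedges are listed in the input.*

*Proof* Let $\Gamma$ be a graph of maximum degree $d$, and let $r\ge2d+1$. Color its edges greedily with the colors $1,\dots,r-2$ so that adjacent edges get different colors. For each vertex $a$ of $\Gamma$, create a positive hyperedge $e_a$. Its node in class $i$ is the edge of color $i$ at $a$ if there is one, and a new node otherwise. Every other $r$-set with one node from each class is a negative hyperedge. All weights are 1. For fixed $r$, the instance has polynomial size.

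Two hyperedges $e_a$ and $e_{a'}$ intersect exactly when $a$ and $a'$ are adjacent. A vertex cover of size $c$ therefore gives a clustering of cost $c$: take $e_a$ as a cluster for each $a$ outside the cover, and make the other nodes singletons.

Conversely, suppose that a cluster $S$ contains $k$ positive hyperedges. They have distinct nodes in each of the last two classes. So $g(S)\ge k^2$ and $F(S)\le2k-k^2$. Thus $F(S)\le1$, and $F(S)\le0$ unless $k=1$. The clusters with $k=1$ define an independent set of $\Gamma$. By (2), its complement is a vertex cover whose size is at most the cost of the clustering.

The reduction preserves approximation factors, and taking $d$ large enough proves the theorem. □

## 8 Conclusion

We showed that log-concavity of the weights suffices for a constant-factor approximation of the hypergraph correlation clustering, in polynomial time and for every rank. This covers the bases of all matroids. The factor tends to $2+\epsilon$ as the rank grows, and the limit 2 is optimal under the unique games conjecture. A recent preprint (OpenAI 2026) announces a proof of that conjecture; our results do not depend on it.

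Two questions remain. One is whether log-concave hypergraphs of every rank admit the factor $2+\epsilon$. By Lemma 11, only the rounding would need to be improved. The other is whether the dependence on $\epsilon$ can be removed from the exponent of the running time, which is too large for practical use.

## References

Amburg I, Veldt N, Benson AR (2020) Clustering in graphs and hypergraphs with categorical edge labels. In: Proceedings of the web conference, WWW 2020

Anari N, Dereziński M (2020) Isotropy and log-concave polynomials: accelerated sampling and high-precision counting of matroid bases. In: Proceedings of FOCS 2020

Anari N, Oveis Gharan S, Vinzant C (2021) Log-concave polynomials, I: entropy and a deterministic approximation algorithm for counting bases of matroids. Duke Math J 170(16):3459–3504

Anari N, Jain V, Koehler F, Pham HT, Vuong TD (2022) Entropic independence: optimal mixing of down-up random walks. In: Proceedings of STOC 2022

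Arora S, Karger D, Karpinski M (1999) Polynomial time approximation schemes for dense instances of NP-hard problems. J Comput Syst Sci 58(1):193–210

Austrin P, Khot S, Safra M (2011) Inapproximability of vertex cover and independent set in bounded degree graphs. Theory Comput 7:27–43

Bansal N, Blum A, Chawla S (2004) Correlation clustering. Mach Learn 56(1–3):89–113

Brändén P, Huh J (2020) Lorentzian polynomials. Ann Math 192(3):821–891

Cao N, Cohen-Addad V, Lee E, Li S, Newman A, Vogl L (2024) Understanding the cluster LP for correlation clustering. In: Proceedings of STOC 2024. arXiv:2404.17509

Charikar M, Guruswami V, Wirth A (2005) Clustering with qualitative information. J Comput Syst Sci 71(3):360–383

Chawla S, Krauthgamer R, Kumar R, Rabani Y, Sivakumar D (2006) On the hardness of approximating multicut and sparsest-cut. Comput Complex 15(2):94–114

Chawla S, Makarychev K, Schramm T, Yaroslavtsev G (2015) Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. In: Proceedings of STOC 2015, pp 219–228

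Chen Y, Eldan R (2022) Localization schemes: a framework for proving mixing bounds for Markov chains. In: Proceedings of FOCS 2022

Correlation clustering beyond the integrality gap of the cluster LP. Preprint, arXiv:2612.40007

Demaine ED, Emanuel D, Fiat A, Immorlica N (2006) Correlation clustering in general weighted graphs. Theor Comput Sci 361(2–3):172–187

Fukunaga T (2019) LP-based pivoting algorithm for higher-order correlation clustering. J Comb Optim 37:1312–1326

García-Soriano D, Schohn A (2026) Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829

Gleich DF, Veldt N, Wirth A (2018) Correlation clustering generalized. In: Proceedings of ISAAC 2018. arXiv:1809.09493

Goldreich O, Levin LA (1989) A hard-core predicate for all one-way functions. In: Proceedings of STOC 1989, pp 25–32

Huh J, Schröter B, Wang B (2022) Correlation bounds for fields and matroids. J Eur Math Soc 24(4):1335–1351

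Kim S, Nowozin S, Kohli P, Yoo CD (2011) Higher-order correlation clustering for image segmentation. In: Advances in neural information processing systems 24, pp 1530–1538

Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J ACM 49(5):616–639

Li P, Dau H, Puleo GJ, Milenkovic O (2017) Motif clustering and overlapping clustering for social network analysis. In: Proceedings of INFOCOM 2017

Li P, Puleo GJ, Milenkovic O (2020) Motif and hypergraph correlation clustering. IEEE Trans Inf Theory 66(5):3065–3078

OpenAI (2026) The unique games theorem. Preprint, github.com/openai/math

Veldt N (2023) Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs. In: Proceedings of ICML 2023. arXiv:2208.06506
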